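# The Functional Differential Graph of Two Linear Diffusions: Smoothness Determines How Far a Change Spreads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional differential graph of two multivariate Gaussian processes is obtained by subtracting the precision matrices of their first $M$ principal component scores and letting $M$ grow. We compute this graph when the curves solve linear stochastic differential equations of order $r$, so that the eigenvalues decay like $k^{-\beta}$ with $\beta=2r$. Truncation creates edges that survive the limit. For a pair of curves whose interaction is the same in both populations, the corresponding block of the difference has norm $(\pi M)^{\beta-d}\{\kappa\sqrt{\log M}+O(1)\}$. Here $d$ measures the distance between the curves by way of the change, and $\kappa$ is explicit. Consequently, for almost all parameters, two nodes are adjacent exactly when a walk of length at most $\beta$ joins them through a changed node. Changing one noise variance can produce the complete graph. For Ornstein–Uhlenbeck processes, we prove that the graph always exists and determine it for every parameter value. Finally, we show that the additional edges disappear if only a leading corner of each block is used.

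## 1. Introduction

Suppose that $p$ curves, such as the signals at $p$ electrodes after a stimulus, are recorded for each member of two populations, $X$ and $Y$. We would like to know which pairs of curves interact differently in the two. For Gaussian vectors, the answer is given by the support of the difference of the precision matrices (Zhao et al., 2014). For curves, the covariance operator has no bounded inverse.

Zhao, Wang and Kolar (2022), henceforth ZWK, therefore project each curve onto $M$ functions, chosen by default through functional principal component analysis (FPCA). They form the difference $\Delta^M$ of the precision matrices of the scores, and join $j$ and $l$ when $\|\Delta^M_{jl}\|_F$ stays away from zero as $M\to\infty$. Their estimator, FuDGE, targets this graph and assumes that it is sparse.

The examples in ZWK are built by specifying the law of the scores directly. We ask what the graph is when the curves come from a dynamical system. If the equation of one node changes, which edges appear? One might expect only edges next to that node, and one might expect the approximation to improve with smoothness, since FPCA discards less of a smoother curve. Both expectations are wrong. Our results are as follows.

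- We find the asymptotic size of the blocks of $\Delta^M$ for linear diffusions of any order, with explicit leading constants (Theorem 1).
- We show that, generically, the eigenvalue decay exponent is exactly the distance over which a change spreads (Theorem 2). ZWK leave open how their signal strength and bias depend on eigenvalue decay. Theorem 2 answers this for these models.
- We determine the graph of every pair of Ornstein–Uhlenbeck processes in the model (Theorem 3).
- We modify the definition so that it returns exactly the pairs whose interaction has changed (Theorem 4).

### 1.1 Related Work

Qiao et al. (2019) estimate functional graphs from FPCA scores. Zapata et al. (2022) justify truncation under partial separability, which makes the discarded scores independent of the retained ones. Zhao et al. (2024) and, for differential networks, Mapelli et al. (2026) use neighborhood selection. Waghmare et al. (2025) avoid truncation by inverting the correlation operator.

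It is well known that reduction to a fixed dimension can alter a graph (Han et al., 2014). The closest work is Li et al. (2026). They express the effect of functional truncation as a Schur complement, as in latent variable models (Chandrasekaran et al., 2012), and show that it vanishes as $M\to\infty$ for smooth Hilbert–Schmidt interactions. The interactions of a diffusion are differential operators, and we show that the effect can then diverge. To our knowledge, neither its asymptotics nor the limiting graph has been computed before. A related phenomenon is the spurious Granger causality caused by subsampling (Barnett and Seth, 2017; Anderson et al., 2019).

Several of our tools are classical. The expansion over chains is an operator version of a walk sum (Malioutov et al., 2006). Spectral asymptotics of integrated Brownian motion appear in Gao et al. (2003) and Nazarov and Nikitin (2004). Our perturbation argument for the FPCA basis is in the spirit of Jirak and Wahl (2023). The logarithmic trace law goes back to Widom (1966) and Landau and Widom (1980), and its reduction to the Carleman operator is as in Frank and Pushnitski (2015). We prove the versions that we need.

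### 1.2 Notation

Let $\mathbb H=L^2[0,1]$ and $Jf(t)=\int_0^tf(s)\,ds$. We write $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Remainders in the latter norm are written $O_F$ and $o_F$. For a quantity $Z$ defined in both populations, $\delta Z=Z^X-Z^Y$. The coefficient of $z^d$ in a power series is denoted by $[z^d]$. The dimension $p$ and all parameters are fixed, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on them.

## 2. Functional Differential Graphs of Linear Diffusions

In this section, we introduce the model and the two graphs that we compare. We omit the superscripts $X$ and $Y$ from definitions that apply to both.

### 2.1 Linear Diffusions

Fix an integer $r\ge1$ and put $\beta=2r$. Let $X$ solve

$$X^{(r)}+A_1X^{(r-1)}+\dots+A_rX=N^{-1/2}\dot W,\qquad X(0)=\dots=X^{(r-1)}(0)=0,\tag{1}$$

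on $[0,1]$. Here $W$ is a standard Brownian motion in $\mathbb R^p$, the $A_a$ are arbitrary real $p\times p$ matrices, and $N=\mathrm{diag}(\sigma_1^{-2},\dots,\sigma_p^{-2})$ with $\sigma_u>0$. The process $Y$ solves an equation of the same order with its own parameters. The case $r=1$ gives Ornstein–Uhlenbeck processes, and $r=2$ includes networks of noisy oscillators.

Put $A_0=I$ and $L=\sum_{a=0}^rA_a\otimes J^a$. Since $\|J^a\|\le1/a!$, this operator has a bounded inverse $L^{-1}=\sum_{a\ge0}\tilde A_a\otimes J^a$, where $\tilde A_0=I$ and $\|\tilde A_a\|$ grows at most exponentially. Equation (1) says that $LX^{(r)}=N^{-1/2}\dot W$. Hence the covariance operator of $X$ is

$$K=J^r\Omega^{-1}J^{*r},\qquad \Omega=L^*NL=\sum_{a,b=0}^rC_{ab}\otimes J^{*a}J^b,\qquad C_{ab}=A_a^\top NA_b.\tag{2}$$

### 2.2 Two Differential Graphs

Let $(\lambda_{jk},\phi_{jk})_{k\ge1}$ be the eigenpairs of $K^X_{jj}+K^Y_{jj}$ in decreasing order. This is the basis recommended by ZWK. Lemma 3 shows that $\lambda_{jk}\asymp k^{-\beta}$, and that $\lambda_{jk}$ is simple for large $k$. Let $\Theta^{X,M}$ be the precision matrix of the scores $\langle X_j,\phi_{jk}\rangle$ with $j\le p$ and $k\le M$, and let $\Delta^M=\Theta^{X,M}-\Theta^{Y,M}$.

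**Definition 1 (ZWK).** The processes are *comparable* if, for each $j\ne l$, the sequence $\|\Delta^M_{jl}\|_F$ either tends to zero or has a positive lower limit. The pairs of the second kind form the edge set $E_\Delta$ of the *functional differential graph*.

ZWK also require $X_j$ and $Y_j$ to span the same space. This holds here because $K^X_{jj}$ and $K^Y_{jj}$ are injective.

In model (1), the precision operator also exists without projection, as a bilinear form. Its $(j,l)$ block is

$$\mathcal E_{jl}(f,g)=\langle f^{(r)},\Omega_{jl}\,g^{(r)}\rangle=\sum_{a,b}(C_{ab})_{jl}\langle f^{(r-a)},g^{(r-b)}\rangle,\qquad f,g\in J^r\mathbb H.$$

**Definition 2.** The *intrinsic differential graph* has edge set $E_\star=\{\{j,l\}:j\ne l,\ \mathcal E^X_{jl}\ne\mathcal E^Y_{jl}\}$.

This graph involves no basis. The next lemma shows that it is the direct analogue of the differential graph of two vectors. Part (i) is an instance of the inverse zero characterization of Waghmare et al. (2025).

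**Lemma 1.** *Let $j\ne l$.*

*(i) $\mathcal E^X_{jl}=0$ if and only if $X_j$ and $X_l$ are independent given the other curves.*

*(ii) $\{j,l\}\notin E_\star$ if and only if $\delta(C_{ab})_{jl}=0$ for all $a,b$.*

*Proof.* See Appendix A.1.

### 2.3 The Order of a Pair

A *chain* from $j$ to $l$ with $n\ge1$ steps consists of nodes $j=u_0,u_1,\dots,u_n=l$, with repetitions allowed, and labels $(a_i,b_i)\in\{0,\dots,r\}^2\setminus\{(0,0)\}$ for $1\le i\le n$. Its *weight* and its *gain* are, respectively,

$$\sum_{i=1}^n(a_i+b_i)\qquad\text{and}\qquad\prod_{i=1}^n(C_{a_ib_i})_{u_{i-1}u_i}\prod_{i=1}^{n-1}\sigma_{u_i}^2.$$

The *order* $d(j,l)$ is the least weight of a chain from $j$ to $l$ whose gain differs between $X$ and $Y$. It is $\infty$ if there is no such chain. By Lemma 1, $d(j,l)\le\beta$ for pairs in $E_\star$, and $d(j,l)\ge2$ for all other pairs.

## 3. Theoretical Properties

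In this section, we first find the size of each block of $\Delta^M$ and then read off the graph.

### 3.1 The Size of the Blocks

Define real matrix polynomials $R(z)$ and $S(z)$ by

$$R(z)+\mathrm iS(z)=\sum_{a,b=0}^r\mathrm i^{\,b-a}z^{a+b}C_{ab}.$$

Then $R(z)=N+O(z^2)$ and $S(z)=zS_1+O(z^3)$, where $S_1=NA_1-A_1^\top N$.

**Theorem 1.** *Let $j\ne l$ and $d=d(j,l)$.*

*(i) If $\{j,l\}\in E_\star$, then $\liminf_M\|\Delta^M_{jl}\|_F>0$, and*

$$\|\Delta^M_{jl}\|_F=(\pi M)^{\beta-d}\big\{\alpha_{jl}\sqrt M+O(\sqrt{\log M})\big\},\qquad \alpha_{jl}=\frac{\big|[z^d]\,\delta(R+\mathrm iS)_{jl}\big|}{\sqrt{2(\beta-d)+1}}.$$

*(ii) If $\{j,l\}\notin E_\star$ and $d<\infty$, then*

$$\|\Delta^M_{jl}\|_F=(\pi M)^{\beta-d}\big\{\kappa_{jl}\sqrt{\log M}+O(1)\big\},\qquad \kappa_{jl}^2=\frac1{\pi^2}\int_{-1}^1(1-x^2)\,|q_{jl}(\mathrm ix)|^2\,dx,$$

*where $q_{jl}$ is the polynomial*

$$q_{jl}(y)=[z^d]\ \delta\Big(S(z)\{R(z)+yS(z)\}^{-1}S(z)\Big)_{jl}.$$

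*(iii) If $d=\infty$, then $\Delta^M_{jl}=0$ for all large $M$.*

*Proof.* See Appendix A.2.

The coefficient of $y^{d-2}$ in $q_{jl}$ is

$$(-1)^d\,\delta\big(S_1(N^{-1}S_1)^{d-1}\big)_{jl}.\tag{3}$$

Thus $\kappa_{jl}>0$ whenever (3) is nonzero. For $d=2$, we have $\kappa_{jl}=\frac{2}{\sqrt3\,\pi}|\delta(S_1N^{-1}S_1)_{jl}|$.

The exponent $\beta-d$ has a simple explanation. The FPCA functions are nearly cosines with frequencies spaced by $\pi$. Differentiation turns a cosine into a sine, which is spread over the neighboring cosines. This couples the scores just below the cutoff to the discarded scores just above it. Each unit of weight in a chain through discarded scores costs a factor $1/M$, while the precision at the cutoff is of size $M^\beta$.

### 3.2 The Graph for Generic Parameters

Fix an undirected graph $G$ on $\{1,\dots,p\}$ and a nonempty set $\mathcal I$ of nodes. Suppose that $(A_a)_{uv}=0$ in both populations unless $u=v$ or $\{u,v\}$ is an edge of $G$. Suppose also that only the equations of nodes in $\mathcal I$ change. That is, for $u\notin\mathcal I$, the populations share $\sigma_u$ and row $u$ of each $A_a$. All remaining parameters are free. Put

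$$\rho(j,l)=\min_{k\in\mathcal I}\{\mathrm{dist}_G(j,k)+\mathrm{dist}_G(k,l)\}.$$

As in ZWK, let the signal $\nu_1(M)$ be the minimum of $\|\Delta^M_{jl}\|_F$ over $E_\Delta$. Let the bias $\nu_2(M)$ be the maximum over the other pairs $j\ne l$.

**Theorem 2.** *For Lebesgue-almost all values of the free parameters, $d(j,l)=\rho(j,l)$ for all $j\ne l$, and the leading constants in Theorem 1 are positive. In particular, $X$ and $Y$ are comparable, and*

$$E_\Delta=\{\{j,l\}:\rho(j,l)\le\beta\},$$

*whereas $E_\star$ consists of the pairs whose two nodes lie within distance one of a common $k\in\mathcal I$. If some node is at distance $\beta+1$ from $\mathcal I$, then*

$$\nu_1(M)\asymp\sqrt{\log M},\qquad \nu_2(M)\asymp\frac{\sqrt{\log M}}{M}.$$

*Proof.* See Appendix A.3.

The rates of the signal and the bias are therefore the same for every $\beta$. Faster eigenvalue decay enlarges the graph itself. If every node is within distance $r$ of one changed node, $E_\Delta$ is complete.

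**Remark 1.** The proofs use the pooled basis only through Lemma 3, which holds equally for the eigenfunctions of $K^X_{jj}$. If $A_1^Y=\dots=A_r^Y=0$, then $\Delta^M_{jl}=\Theta^{X,M}_{jl}$, the block estimated by Qiao et al. (2019). The argument for Theorem 2 shows that, generically, this block tends to zero exactly when $\mathrm{dist}_G(j,l)>\beta$.

### 3.3 Ornstein–Uhlenbeck Processes

For $r=1$, no genericity is needed.

**Theorem 3.** *Let $r=1$ and $F=NA_1$. Then $X$ and $Y$ are always comparable. A pair $\{j,l\}$ belongs to $E_\Delta$ if and only if the $(j,l)$ or $(l,j)$ entry of one of the matrices*

$$F,\qquad F^\top N^{-1}F,\qquad FN^{-1}F,\qquad FN^{-1}F^\top$$

*differs between the populations. It belongs to $E_\star$ if and only if this happens for one of the first two. In particular, $E_\Delta=E_\star$ when $F^X$ and $F^Y$ are symmetric.*

*Proof.* See Appendix A.4.

The four matrices record direct links $l\to j$, colliders $j\to u\leftarrow l$, mediated links $l\to u\to j$, and common causes $j\leftarrow u\to l$. Conditioning on the whole curve $X_u$ blocks the last two. On the scale of Definition 1, conditioning on its principal components does not block them, even in the limit. Symmetry of $F$ is the detailed balance condition, so for $r=1$ the additional edges require irreversible dynamics.

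### 3.4 Recovering the Intrinsic Graph

The additional edges can be removed by conditioning on more scores than one reports. Let $\Delta^{M,M_0}_{jl}$ be the leading $M_0\times M_0$ submatrix of $\Delta^M_{jl}$.

**Theorem 4.** *Let $M_0=M_0(M)\ge1$ satisfy $M_0^{\beta-1}/M\to0$. For all parameters and all $j\ne l$,*

$$\Big\|\Delta^{M,M_0}_{jl}-\big(\delta\mathcal E_{jl}(\phi_{jm},\phi_{lk})\big)_{m,k\le M_0}\Big\|_F\to0.$$

*If also $M_0\to\infty$, then Definition 1 applied to $\Delta^{M,M_0}$ makes $X$ and $Y$ comparable, with edge set $E_\star$.*

*Proof.* See Appendix A.5.

### 3.5 Illustration

**Example 1 (one parameter changes, and every edge appears).** Let $p\ge3$ and

$$X_1^{(r)}=\sigma\dot W_1,\qquad X_j^{(r)}=X_1^{(r-1)}+\dot W_j\quad(2\le j\le p).$$

Let $Y$ differ only in the value of $\sigma$. The conditional law of the other curves given the first is unchanged, and $E_\star=\emptyset$ by Lemma 1. For distinct $j,l\ge2$, we have $d(j,l)=2$, so

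$$\|\Delta^M_{jl}\|_F=(\pi M)^{\beta-2}\Big\{\frac{2\,|\delta(\sigma^2)|}{\sqrt3\,\pi}\sqrt{\log M}+O(1)\Big\}\to\infty.$$

This happens although $X_j$ and $X_l$ are conditionally independent in both populations. Moreover $d(1,j)=3$, and (3) equals $\pm(p-1)\delta(\sigma^2)$ for this pair. Hence $E_\Delta$ is a clique on $\{2,\dots,p\}$ when $r=1$, and is the complete graph when $r\ge2$.

**Example 2 (thresholding does not help).** Let $r\ge2$. Take $p=3$ in Example 1 and add three nodes:

$$X_4^{(r)}=\dot W_4,\qquad X_5^{(r)}=\dot W_5,\qquad X_6^{(r)}=X_4+\vartheta X_5+\dot W_6,\qquad\delta\vartheta\ne0.$$

Since $(C_{rr})_{45}=\vartheta$, the pair $\{4,5\}$ lies in $E_\star$. Every chain from $4$ to $5$ with nonzero gain has $a_1=b_n=r$, so $d(4,5)=\beta$ and $\|\Delta^M_{45}\|_F\sim|\delta\vartheta|\sqrt M$. The pair $\{2,3\}$ is not in $E_\star$, yet $\|\Delta^M_{23}\|_F\asymp M^{\beta-2}\sqrt{\log M}$. For large $M$, no threshold on the exact block norms returns $E_\star$.

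## 4. Discussion

For linear diffusions, the functional differential graph in the default basis contains every changed interaction. Generically, it also contains all pairs joined through the change by a walk of length at most $\beta$. This does not conflict with the guarantees of ZWK, which concern $E_\Delta$. It does affect how an edge should be read, and it shows that a sparse change in the dynamics need not make $E_\Delta$ sparse.

Our results concern population quantities, with independent driving noises and a start from rest. For $r\ge2$, we have not determined the graph on the exceptional null set of parameters. Correlated noise, random initial conditions and fractional orders remain open. It would also be useful to develop a high-dimensional estimator for the corners in Theorem 4.

## Appendix A. Main Technical Proofs

The proofs rest on Lemmas 2–5 in Appendix B and use the following objects. We regard $\ell^2(\mathbb N)$, with basis $e_1,e_2,\dots$, as a subspace of $\ell^2(\mathbb Z)$. Let $\mathcal U$ be the operator on $\ell^2(\mathbb Z)$ with entries

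$$\mathcal U_{mk}=\int_0^1\sin\{\pi(k-m)t\}\,dt=\begin{cases}2/\{\pi(k-m)\},&k-m\text{ odd},\\0,&k-m\text{ even}.\end{cases}$$

It is a convolution whose Fourier multiplier takes the values $\pm\mathrm i$. Thus $\mathcal U^*=-\mathcal U$ and $\mathcal U^2=-I$.

Let $Q$, $P$ and $\chi$ project onto the coordinates $k>M$, $k\le M$ and $1\le k\le M$, respectively. Put $H=Q\mathcal UP$ and $B=Q\mathcal UQ$. Let $V$ be diagonal, with $V_{kk}=\min(k/M,M/k)$ for $k\ge1$ and $V_{kk}=0$ otherwise. We write $Z\approx Z'$ if $\|Z-Z'\|_F$ is bounded uniformly in $M$. This relation is preserved under multiplication by uniformly bounded operators.

### A.1 Proof of Lemma 1

Let $\Xi=\bigoplus_u\Xi_u$, with $\Xi_u$ and $\tilde\omega_{uk}$ as in Lemma 3. We have $\Xi_u^*J^{*r}\phi_{uk}=\tilde\omega_{uk}^{-r}e_k$. By (2), the rescaled scores $\tilde\omega_{uk}^r\langle X_u,\phi_{uk}\rangle$ therefore have covariance $(\Xi^*\Omega\Xi)^{-1}$. In the notation of Lemma 3,

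$$\Xi^*\Omega\Xi=N+T,\qquad T_{uv}=\sum_{(a,b)\ne(0,0)}(C_{ab})_{uv}T^{ab}_{uv}-\mathbb 1(u=v)\,\sigma_u^{-2}T_u^\circ.\tag{4}$$

This operator is positive, bounded and boundedly invertible.

The conditional covariance of the rescaled scores at $j$ and $l$, given all others, is the inverse of the $\{j,l\}$ principal block of $N+T$. It is block diagonal exactly when $T_{jl}=\Xi_j^*\Omega_{jl}\Xi_l=0$. This proves (i).

For (ii), suppose that $\sum c_{ab}\langle f^{(r-a)},g^{(r-b)}\rangle=0$ for all $f,g\in J^r\mathbb H$. Fix $x,y>0$. Take $f$ and $g$ to be $e^{sx(t-1)}$ and $e^{sy(t-1)}$, each multiplied by a smooth function that vanishes near $0$ and equals $1$ on $[1/2,1]$. Integration shows that the polynomial $\sum c_{ab}(sx)^{r-a}(sy)^{r-b}$ is exponentially small as $s\to\infty$. It thus vanishes for all $s,x,y>0$, so every $c_{ab}$ is zero. The converse is immediate. ∎

### A.2 Proof of Theorem 1

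**Step 1: expansion over chains.** Let $\Lambda_u$ be diagonal, with entries $\tilde\omega_{uk}^r$ for $1\le k\le M$ and zero otherwise. Let $\Lambda=\bigoplus_u\Lambda_u$. Block inversion in (4) gives

$$\Theta^M=\Lambda\{N+T-TQ(N+QTQ)^{-1}QT\}\Lambda.\tag{5}$$

Give $T^{ab}_{uv}$ the weight $a+b$, and $T^\circ_u$ the weight $1$. Each such factor $T'$ of weight $w$ satisfies

$$\|QT'Q\|\lesssim M^{-w},\qquad\|QT'\Lambda_v\|+\|\Lambda_uT'Q\|\lesssim M^{r-w},\qquad\|\Lambda_uT'\Lambda_v\|\lesssim M^{2r-w}.\tag{6}$$

For $T^\circ_u$, this follows by summing the squares of the entries. For $T^{ab}_{uv}$, Lemmas 2 and 3 give

$$\omega_m^a\omega_k^b(T^{ab}_{uv})_{mk}=(\mathcal U^{b-a})_{mk}+O\Big(\frac1{m+k}\Big)+O(\varepsilon_{mk}).\tag{7}$$

The right side defines a bounded operator, by Hilbert's inequality and because $\sum\varepsilon_{mk}^2<\infty$. Since $a,b\le r$, (6) follows.

For large $M$, we may therefore expand (5) as

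$$\Theta^M_{jl}=\sum_{n\ge1}(-1)^{n-1}\Lambda_j\big[T(QN^{-1}T)^{n-1}\big]_{jl}\Lambda_l.$$

Substitute (4) and multiply out. For some constant $C$, there are at most $C^w$ terms of total weight $w$, each with operator norm at most $C^wM^{\beta-w}$. Each term is a scalar times an operator, and the operator is the same in both populations.

A factor $T_u^\circ$ contributes $-\sigma_u^{-2}$ to the scalar and also introduces one additional factor $\sigma_u^2$. Thus the scalar is, up to a fixed sign, the gain of the chain obtained by deleting all factors $T^\circ$. This chain is nonempty because $j\neq l$.

It follows that all terms of weight less than $d$ cancel in $\Delta^M_{jl}$. So do the terms of weight $d$ that contain a factor $T^\circ$. This proves (iii). For finite $d$, the terms of higher weight sum to an $M\times M$ matrix of operator norm $O(M^{\beta-d-1})$. Hence

$$\Delta^M_{jl}=\sum_{\text{chains of weight }d}(-1)^{n-1}\,\delta(\text{gain})\ \Lambda_jT^{a_1b_1}_{u_0u_1}Q\cdots Q\,T^{a_nb_n}_{u_{n-1}u_n}\Lambda_l+O_F(M^{\beta-d-1/2}).\tag{8}$$

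Whether or not $d(j,l)$ is finite, the same argument gives (8) with $d$ replaced by any positive integer not exceeding $d(j,l)$.

**Step 2: localization at the cutoff.** For $a+b\ge1$, we claim that

$$(\pi M)^{a+b}QT^{ab}_{uv}Q\approx QV^a\mathcal U^{b-a}V^bQ,\tag{9}$$

$$(\pi M)^{a+b-r}QT^{ab}_{uv}\Lambda_v\approx QV^a\mathcal U^{b-a}V^{r-b}\chi\approx Q\,\mathcal U^{b-a}\chi.\tag{10}$$

Replacing $\omega_k$ and $\tilde\omega_{vk}$ by $\pi k$ changes the normalized diagonal factors by $O(1/k)$, which is square summable. The error $\varepsilon_{mk}$ in (7) is also square summable. The other error in (7) is controlled by

$$\sum_{m,k>M}\frac{(M/k)^2}{(m+k)^2}\lesssim1,\qquad\sum_{m>M\ge k\ge1}\frac1{(m+k)^2}\le1.$$

This gives (9) and the first relation in (10). In the second relation of (10), both sides vanish when $b-a$ is even. When $b-a$ is odd, it follows from Lemma 4.

Consider a chain with $n\ge2$. Apply (10) and its adjoint to the two end factors, and (9) to the others. By Lemma 4, each remaining $V$ can be moved to the right and absorbed by the last factor, which is $0$ or $\pm H\chi$. Therefore

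$$(\pi M)^{d-\beta}\Lambda_jT^{a_1b_1}_{u_0u_1}Q\cdots Q\,T^{a_nb_n}_{u_{n-1}u_n}\Lambda_l\approx\chi\,\mathcal U^{b_1-a_1}Q\cdots Q\,\mathcal U^{b_n-a_n}\chi.\tag{11}$$

**Step 3: pairs outside $E_\star$.** By Lemma 1, one-step chains contribute nothing to (8). Since $\mathcal U^2=-I$,

$$\sum_{a,b}z^{a+b}C_{ab}\otimes\mathcal U^{b-a}=R(z)\otimes I+S(z)\otimes\mathcal U.$$

Sum $(-1)^{n-1}z^{\text{weight}}(\text{gain})\,P\mathcal U^{b_1-a_1}Q\cdots Q\,\mathcal U^{b_n-a_n}P$ over all chains with $n\ge2$, as a formal power series. This is a Neumann series of the same form as in Step 1. Using $P\mathcal UQ=-H^*$, its sum is the $(j,l)$ block of

$$(S\otimes H^*)(R\otimes I+S\otimes B)^{-1}(S\otimes H).$$

Taking the coefficient of $z^d$ and using (8) and (11), we obtain

$$(\pi M)^{d-\beta}\Delta^M_{jl}\approx\chi H^*q_{jl}(B)H\chi.$$

Lemma 5 now gives (ii).

**Step 4: pairs in $E_\star$.** By Lemma 4, the right side of (11) is $O_F(\sqrt{\log M})$. For a one-step chain with $a+b=d$, we use (7), the bound $\sum_{m,k\le M}(m+k)^{-2}\lesssim\log M$, and Lemma 4. They give

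$$\begin{aligned}(\pi M)^{d-\beta}\Lambda_jT^{ab}_{jl}\Lambda_l&=\chi V^{r-a}\mathcal U^{b-a}V^{r-b}\chi+O_F(\sqrt{\log M})\\&=\mathcal U^{b-a}V^{\beta-d}\chi+O_F(\sqrt{\log M}).\end{aligned}$$

The operator $\sum_{a+b=d}\delta(C_{ab})_{jl}\,\mathcal U^{b-a}$ equals $|[z^d]\delta(R+\mathrm iS)_{jl}|$ times $\pm I$ or $\pm\mathcal U$. Also, $\|V^{\beta-d}\chi\|_F^2=M/\{2(\beta-d)+1\}+O(1)$. This proves the formula in (i). The positive lower limit follows from Theorem 4, whose proof does not use Theorem 1. ∎

### A.3 Proof of Theorem 2

We have $(C_{ab})_{uv}=\sum_k(A_a)_{ku}\sigma_k^{-2}(A_b)_{kv}$. The $k$th summand involves only the equation of node $k$. It vanishes unless $\mathrm{dist}_G(u,k)\le\min(a,1)$ and $\mathrm{dist}_G(k,v)\le\min(b,1)$.

Expand the gain of a chain in this way. If the gain differs between the populations, then some summand describes a walk from $j$ to $l$ that meets $\mathcal I$ and has length at most the weight. Hence $d\ge\rho$. For one-step chains, the same reasoning shows that $E_\star$ is contained in the set $E_1$ of pairs lying within distance one of a common $k\in\mathcal I$.

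For each pair with $\rho=\rho(j,l)<\infty$, define

$$h_{jl}=\begin{cases}[z^\rho]\,\delta(R+\mathrm iS)_{jl},&\{j,l\}\in E_1,\\ \delta\big(S_1(N^{-1}S_1)^{\rho-1}\big)_{jl},&\{j,l\}\notin E_1.\end{cases}$$

This is a linear combination of gain differences of chains of weight $\rho$. If $h_{jl}\ne0$, then $d=\rho$. In the first case, it also follows that $\{j,l\}\in E_\star$ and $\alpha_{jl}>0$. In the second, $\kappa_{jl}>0$ by (3). Since $h_{jl}$ is a rational function of the free parameters, it suffices to show that it is not identically zero. Take $A_a=0$ for $a\ge2$, and take all noise variances equal to one unless stated otherwise.

*Case 1: $\{j,l\}\in E_1$ and $\rho=2$.* The nodes have a common neighbor $k\in\mathcal I$. Let $(A_1)_{kj}$ and $(A_1)_{kl}$ be the only nonzero entries of $A_1$, and change one of them. Then $h_{jl}=\delta(C_{11})_{jl}\ne0$.

In all other cases, $h_{jl}$ is given by the second formula, up to a factor $\mathrm i$ when $\rho=1$. Let $k\in\mathcal I$ attain the minimum that defines $\rho$.

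*Case 2: $k\in\{j,l\}$, say $k=j$.* Choose a shortest path $j=u_0,\dots,u_\rho=l$. Let the entries $(A_1)_{u_{i-1}u_i}$ be the only nonzero ones, and change the first. Then $h_{jl}\ne0$.

*Case 3: $k\notin\{j,l\}$.* Change $\sigma_k$, and rescale row $k$ of $A_1$ so that $NA_1$ is unchanged. Put $s=\mathrm{dist}_G(j,k)$. A walk of length $\rho$ from $j$ to $l$ can visit $k$ only at time $s$. Therefore

$$h_{jl}=\delta(\sigma_k^2)\,(S_1^{s})_{jk}\,(S_1^{\rho-s})_{kl}.$$

Here $S_1$ ranges over all skew-symmetric matrices supported on $G$. Each of the last two factors is a nonzero polynomial in $S_1$, as one sees by supporting $S_1$ on a single shortest path. Their product is thus a nonzero polynomial.

Theorem 1 now gives comparability and the description of $E_\Delta$.

Finally, suppose that $l$ is at distance $\beta+1$ from $\mathcal I$, and let $k\in\mathcal I$ be nearest to it. Let $l'$ precede $l$ on a shortest path from $k$. Then $\rho(k,l)=\beta+1$, $\rho(k,l')=\beta$, and neither pair is in $E_1$. By Theorem 1, these two pairs have the stated orders for $\nu_2$ and $\nu_1$. No non-edge has a larger order of magnitude, and no edge has a smaller one. ∎

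### A.4 Proof of Theorem 3

Here $C_{01}=F$, $C_{10}=F^\top$ and $C_{11}=F^\top N^{-1}F$, so Lemma 1 gives the description of $E_\star$. Pairs in $E_\star$ have a positive lower limit by Theorem 1. Fix $\{j,l\}\notin E_\star$.

For $r=1$, the singular system in Lemma 2 is $\omega_k=\pi(k-\frac12)$, $\psi_k=\sqrt2\cos\omega_kt$ and $\varphi_k=\sqrt2\sin\omega_kt$. Put $s=(-1)^{m+k}$. Direct integration gives $\Gamma^{01}_{mk}=2s/(\omega_m+s\omega_k)$ and $\Gamma^{10}_{mk}=s\Gamma^{01}_{mk}$. For $m>M\ge k\ge1$, define

$$(Z_1)_{mk}=\frac{2s}{\omega_m+s\omega_k},\qquad(Z_2)_{mk}=\frac{s\,\omega_k}{\omega_m}(Z_1)_{mk}.$$

Since $\sum_{m>M}\sum_k\varepsilon_{mk}^2\to0$, Lemma 3 gives

$$QT^{01}_{uv}\Lambda_v=Z_1+o_F(1),\qquad QT^{10}_{uv}\Lambda_v=Z_2+o_F(1)$$

for all $u,v$. These operators are uniformly bounded by (6).

Apply (8) with $2$ in place of $d$. The coefficient of $Z_1^\top Z_1$ is $-\delta(F^\top N^{-1}F)_{jl}=0$. Therefore

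$$-\Delta^M_{jl}=c_1Z_2^\top Z_1+c_2Z_1^\top Z_2+c_3Z_2^\top Z_2+o_F(1),\tag{12}$$

where

$$c_1=\delta(FN^{-1}F)_{jl},\qquad c_2=\delta(FN^{-1}F)_{lj},\qquad c_3=\delta(FN^{-1}F^\top)_{jl}.$$

If all three vanish, then $\|\Delta^M_{jl}\|_F\to0$.

Otherwise, take even indices $k,k'$ with $k/M\to x$ and $k'/M\to y$, where $x,y\in(0,1)$. Split the sum over $m$ by parity and pass to Riemann integrals. Then $M$ times the $(k,k')$ entry of the main term in (12) converges to

$$\Phi(x,y)=\frac2{\pi^2}\sum_{s=\pm1}\int_1^\infty\frac{s(c_1x+c_2y)/t+c_3xy/t^2}{(t+sx)(t+sy)}\,dt.$$

Near the origin,

$$\Phi(x,y)=\frac4{3\pi^2}\{c_3xy-(x+y)(c_1x+c_2y)\}+O(x^4+y^4).$$

This quadratic form is zero only if $c_1=c_2=c_3=0$, so the continuous function $\Phi$ is not identically zero. Fatou's lemma, applied to the entries with even indices, yields

$$\liminf_M\|\Delta^M_{jl}\|_F^2\ge\frac14\int_0^1\!\!\int_0^1\Phi^2>0.\qquad∎$$

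### A.5 Proof of Theorem 4

The $(m,k)$ entry of $\Lambda_jT_{jl}\Lambda_l$ is $\mathcal E_{jl}(\phi_{jm},\phi_{lk})$. Let $\chi_0$ project onto the coordinates $1\le k\le M_0$. The inverse in (5) is bounded uniformly in $M$, so it suffices to prove that $\|QT\Lambda\chi_0\|_F\to0$.

For large $M$, we have $M_0\le M/2$. For $m>M$ and $k\le M_0$, (7) and Lemma 3 then give

$$|(T_{uv})_{mk}|\lesssim\frac1{mk}\Big(1+\frac{\log m}k\Big).$$

Treating $k\le\log M$ and $k>\log M$ separately, we obtain

$$\|QT\Lambda\chi_0\|_F^2\lesssim\frac1M\sum_{k\le M_0}k^{\beta-2}\Big(1+\frac{\log^2M}{k^2}\Big)\lesssim\frac{M_0^{\beta-1}+(\log M)^{\beta+1}}M\to0.$$

Since $\Xi_j$ and $\Xi_l$ are isomorphisms, $\delta\mathcal E_{jl}\ne0$ exactly when $\delta\mathcal E_{jl}(\phi_{jm},\phi_{lk})\ne0$ for some $m,k$. The last assertion follows. ∎

## Appendix B. Lemmas and Their Proofs

Write the singular value decomposition of $J^r$ as $J^r\psi_k=\omega_k^{-r}\varphi_k$, where $0<\omega_1\le\omega_2\le\cdots$, and $\{\psi_k\}$ and $\{\varphi_k\}$ are orthonormal bases of $\mathbb H$.

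**Lemma 2.** *There is a constant $\gamma$ such that $\omega_k=\pi(k+\gamma)+O(1/k)$. Moreover, $|\langle1,\psi_k\rangle|\lesssim1/k$. The signs of the $\psi_k$ can be chosen so that, for $0\le a,b\le r$,*

$$\Gamma^{ab}_{mk}:=\omega_m^a\omega_k^b\langle J^a\psi_m,J^b\psi_k\rangle=(\mathcal U^{b-a})_{mk}+O\Big(\frac1{m+k}\Big).$$

*Proof.* The function $\varphi=\varphi_k$ solves $\varphi^{(2r)}=(-1)^r\omega^{2r}\varphi$ with $\omega=\omega_k$. Its boundary conditions are $\varphi^{(h)}(0)=0$ for $0\le h<r$, and $\varphi^{(h)}(1)=0$ for $r\le h<2r$.

Put $\zeta_n=\mathrm ie^{\mathrm i\pi n/r}$ for $1\le n<r$. These numbers have negative real parts, and $g(z)=\prod_n(z-\zeta_n)$ has real coefficients. The differential equation gives

$$\varphi(t)=\mathrm{Re}(\xi e^{\mathrm i\omega t})+\sum_{n=1}^{r-1}\big(\xi_ne^{\zeta_n\omega t}+\xi_n'e^{\zeta_n\omega(1-t)}\big).\tag{13}$$

Let $\bar m$ be the largest modulus of the coefficients. For some $c>0$, the boundary conditions read

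$$\begin{aligned}\mathrm{Re}(\xi\,\mathrm i^h)+\textstyle\sum_n\xi_n\zeta_n^h&=O(\bar me^{-c\omega}),&&0\le h<r,\\ \mathrm{Re}(\xi e^{\mathrm i\omega}\mathrm i^h)+\textstyle\sum_n\xi_n'(-\zeta_n)^h&=O(\bar me^{-c\omega}),&&r\le h<2r.\end{aligned}\tag{14}$$

The first $r-1$ equations of each line form an invertible Vandermonde system. Thus $\bar m\lesssim|\xi|$ for large $\omega$, and $\|\varphi\|=1$ gives $|\xi|=\sqrt2+O(1/\omega)$.

Combine the equations of the two lines using the coefficients of $g(z)$ and $z^rg(-z)$, respectively. This eliminates the sums and leaves

$$\mathrm{Re}\{\xi g(\mathrm i)\}=O(e^{-c\omega}),\qquad\mathrm{Re}\{\xi e^{\mathrm i\omega}\mathrm i^rg(-\mathrm i)\}=O(e^{-c\omega}).$$

Choose constants $\theta$ and $\gamma$ so that both left sides vanish when $\arg\xi=\theta$ and $\omega=\pi\gamma$. Since $g(\pm\mathrm i)\ne0$, a suitable sign of $\varphi$ gives $\xi=\sqrt2e^{\mathrm i\theta}+O(1/\omega)$. Also, $\omega=\pi(\ell+\gamma)+O(e^{-c\omega})$ for an integer $\ell$.

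Each large $\ell$ occurs at most once. Otherwise, two orthonormal functions would both be within $O(\ell^{-1/2})$ of $\sqrt2\cos\{\pi(\ell+\gamma)t+\theta\}$.

Each large $\ell$ also occurs at least once. For $\omega=\pi(\ell+\gamma)$ and $\xi=\sqrt2e^{\mathrm i\theta}$, system (14) with zero right sides has a bounded solution. The resulting function (13) has norm $1+o(1)$, and its $2r$ boundary values are exponentially small. The function $\varphi-\omega^{2r}J^rJ^{*r}\varphi$ is the polynomial of degree less than $2r$ with those boundary values, so it is exponentially small too. The self-adjoint operator $\omega^{2r}J^rJ^{*r}$ therefore has an eigenvalue exponentially close to $1$. After shifting $\gamma$ by an integer, we obtain the formula for $\omega_k$.

The function $\omega^bJ^b\psi_k=\omega^{b-r}\varphi^{(r-b)}$ again has the form (13), with bounded coefficients and with $\mathrm i^{r-b}\xi$ in place of $\xi$. In particular, $\langle1,\psi_k\rangle=J\psi_k(1)=O(1/k)$.

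Now multiply two such functions, with indices $m$ and $k$, and integrate. Every product that contains a decaying exponential contributes $O(1/(m+k))$. For a product with an oscillating factor, this holds because $|\zeta_n\omega_m\pm\mathrm i\omega_k|\gtrsim m+k$. For two decaying factors, it suffices to integrate the one that decays faster. The terms of frequency $\omega_m+\omega_k$ are of the same order. What remains is

$$\tfrac12\mathrm{Re}\big\{\xi^{(k)}\overline{\xi^{(m)}}\,\mathrm i^{a-b}f(\omega_k-\omega_m)\big\},\qquad f(x)=\int_0^1e^{\mathrm ixt}dt,$$

where $\xi^{(k)}$ is the coefficient $\xi$ of $\varphi_k$. We have $|f(x)|+|f'(x)|\lesssim1/(1+|x|)$. Hence this expression differs from $\mathrm{Re}\{\mathrm i^{a-b}f(\pi(k-m))\}=(\mathcal U^{b-a})_{mk}$ by

$$O\big(1/\{\min(m,k)(1+|m-k|)\}\big)=O\big(1/(m+k)\big).\qquad∎$$

**Lemma 3.** *Write $\lambda_{uk}=c_u\tilde\omega_{uk}^{-2r}$, where $c_u=(\sigma_u^X)^2+(\sigma_u^Y)^2$. Then $\tilde\omega_{uk}=\omega_k+O(1/k)$, and there is an isomorphism $\Xi_u:\ell^2(\mathbb N)\to\mathbb H$ with $J^r\Xi_ue_k=\tilde\omega_{uk}^{-r}\phi_{uk}$. Put $T_u^\circ=I-\Xi_u^*\Xi_u$ and $T^{ab}_{uv}=\Xi_u^*J^{*a}J^b\Xi_v$. For suitable signs of the $\phi_{uk}$, and for $0\le a,b\le r$,*

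$$|(T_u^\circ)_{mk}|\lesssim\frac1{mk},\qquad\big|\omega_m^a\omega_k^b(T^{ab}_{uv})_{mk}-\Gamma^{ab}_{mk}\big|\lesssim\varepsilon_{mk}:=\frac{\log(2+|m-k|)}{\min(m,k)(1+|m-k|)}.$$

Note that $\sum_{m,k}\varepsilon_{mk}^2<\infty$, and that the signs do not affect any block norm.

*Proof.* Fix $u$ and omit it where possible. By (2), $K^X_{uu}+K^Y_{uu}=c_uJ^r(I+\mathcal K)J^{*r}$, where $I+\mathcal K$ is positive, bounded and boundedly invertible. In each population,

$$(\Omega^{-1})_{uu}=\sum_{a,b\ge0}(\tilde A_aN^{-1}\tilde A_b^\top)_{uu}\,J^aJ^{*b}.$$

The term $a=b=0$ is $\sigma_u^2I$. The terms with $a+b=1$ sum to a multiple of $J+J^*$, which is the map $f\mapsto\langle1,f\rangle1$. Every other term has a factor $J$ or $J^*$ at each end. Lemma 2 gives

$$|\langle1,\psi_k\rangle|+\|J\psi_k\|+\|J^*\psi_k\|\lesssim1/k.$$

Together with $\|J^a\|\le1/a!$, this yields $|\langle\psi_m,\mathcal K\psi_k\rangle|\lesssim1/(mk)$. The same bound holds for

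$$\mathcal G=(I+\mathcal K)^{-1}-I=-\mathcal K+\mathcal K(I+\mathcal K)^{-1}\mathcal K.$$

Put $\eta_k=\tilde\omega_k^r(I+\mathcal K)J^{*r}\phi_k$. Then $J^r\eta_k=\tilde\omega_k^{-r}\phi_k$ and $\langle\eta_m,(I+\mathcal G)\eta_k\rangle=\mathbb 1(m=k)$. The $\eta_k$ are complete because $J^{*r}$ has dense range. Thus $\Xi e_k=\eta_k$ defines an isomorphism, and $T^\circ=\Xi^*\mathcal G\Xi$.

Fix $k$, and let $y_i=\langle\psi_i,\eta_k\rangle$ and $\|y\|_*=\sum_i|y_i|/i<\infty$. The equation $(I+\mathcal G)\eta_k=\tilde\omega_k^{2r}J^{*r}J^r\eta_k$ gives

$$\big|1-(\tilde\omega_k/\omega_i)^{2r}\big|\,|y_i|\lesssim\|y\|_*/i.\tag{15}$$

By the min–max principle, $\tilde\omega_k\asymp k$. Let $k$ be large, and let $\omega_n$ be nearest to $\tilde\omega_k$. For $i\ne n$ we have $|\tilde\omega_k-\omega_i|\gtrsim|n-i|$, so (15) implies

$$|y_i|\lesssim\frac{\|y\|_*}{|n-i|}\min(1,i/n)^{2r-1}.\tag{16}$$

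Divide by $i$ and sum. This gives $\|y\|_*\le|y_n|/n+O(n^{-1}\log n)\|y\|_*$, and hence $\|y\|_*\le2|y_n|/n$. In particular, $y_n\ne0$. Taking $i=n$ in (15) now shows that $|\tilde\omega_k-\omega_n|\lesssim1/n$.

To see that $n=k$, replace $\mathcal G$ by $s\mathcal G$ for $0\le s\le1$. All the bounds above hold uniformly in $s$. The $k$th eigenvalue of $J^r(I+s\mathcal G)^{-1}J^{*r}$ is continuous in $s$. So $\tilde\omega_k(s)$ starts at $\omega_k$ and moves continuously within a union of disjoint intervals $[\omega_n-1,\omega_n+1]$. It must stay in the $k$th interval.

The normalization of $\eta_k$ now reads $1=y_k^2\{1+O(k^{-2})\}$. Choose the sign so that $y_k>0$. Since $2r-1\ge r$, (16) gives, for $0\le b\le r$,

$$\|y\|_*\lesssim\frac1k,\qquad(\omega_k/\omega_i)^by_i=\mathbb 1(i=k)+O\Big(\frac1{k(1+|i-k|)}\Big).\tag{17}$$

For the finitely many remaining $k$, (15) gives $|y_i|\lesssim1/i$, so (17) holds for them as well.

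The first bound in (17) proves the estimate for $T^\circ$. For $T^{ab}_{uv}$, expand both $\eta_{um}$ and $\eta_{vk}$ in the basis $\{\psi_i\}$. Use the second bound in (17) and $|\Gamma^{ab}_{ii'}|\lesssim1/(1+|i-i'|)$. The two-fold and three-fold convolutions of the sequence $1/(1+|i|)$ are at most constant multiples of $\log(2+|i|)/(1+|i|)$ and $\log^2(2+|i|)/(1+|i|)$, respectively. The error is therefore at most a constant times

$$\Big(\frac1m+\frac1k\Big)\frac{\log(2+|m-k|)}{1+|m-k|}+\frac{\log^2(2+|m-k|)}{mk\,(1+|m-k|)}\lesssim\varepsilon_{mk}.\qquad∎$$

**Lemma 4.** *We have $V\mathcal U\approx\mathcal UV$, $\ VH\chi\approx H\chi\approx HV$, and $\|(I-\chi)\mathcal U\chi\|_F^2\lesssim\log M$.*

*Proof.* The sequence $v_k=V_{kk}$ satisfies $\sum v_k^2\lesssim M$ and $\sum(v_{k+1}-v_k)^2\lesssim1/M$. Hence

$$\|V\mathcal U-\mathcal UV\|_F^2\le\sum_{n\ne0}\frac1{n^2}\sum_k(v_{k+n}-v_k)^2\lesssim\sum_{n\ge1}\frac{\min(n^2/M,M)}{n^2}\lesssim1.$$

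For $m>M\ge k\ge1$, the $(m,k)$ entry of $(I-V)H\chi$ is at most $1/m$ in modulus, and $M\sum_{m>M}m^{-2}\le1$. Next,

$$\|H(\chi-V)\|_F^2\lesssim\sum_{k=1}^M\frac{(1-k/M)^2}{M-k+1}\le1.$$

Finally, $\|(I-\chi)\mathcal U\chi\|_F^2\lesssim\sum_{k=1}^M\{1/k+1/(M-k+1)\}\lesssim\log M$. ∎

**Lemma 5.** *For every real polynomial $q$,*

$$\|\chi H^*q(B)H\chi\|_F=\Big\{\frac{\log M}{\pi^2}\int_{-1}^1(1-x^2)|q(\mathrm ix)|^2dx\Big\}^{1/2}+O(1).$$

*Proof.* We may assume that $q\ne0$. Put $Z=H^*q(B)H$. By Lemma 4, $\chi Z\chi\approx VZ\chi\approx ZV\chi\approx Z\chi$.

Let $B'=P\mathcal UP$. The identity $\mathcal U^2=-I$ gives $BH=-HB'$ and $H^*H=P+B'^2$. Thus $Z=H^*H\,q(-B')$. Write $q(y)q(-y)=h(1+y^2)$ with $h$ a polynomial. Then $Z^*Z=(H^*H)^2h(H^*H)$ and $h(1-x^2)=|q(\mathrm ix)|^2$. It therefore suffices to show that, for each $n\ge1$,

$$\mathrm{tr}\{\chi(H^*H)^n\chi\}=\frac{\log M}{\pi^2}\int_{-1}^1(1-x^2)^{n-1}dx+O(\sqrt{\log M}).\tag{18}$$

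Index the rows of $H$ by $M+1+i$ and its columns by $M-i'$, where $i,i'\ge0$. Separating even from odd indices turns $-H$ into the direct sum of the two Hilbert matrices

$$\mathsf H_s=\Big(\frac1{\pi(a+b+s)}\Big)_{a,b\ge0},\qquad s\in\{1/2,\,3/2\}.$$

In each summand, $\chi$ becomes the projection $\chi_s$ onto the first $M_s=M/2+O(1)$ coordinates. The trace in (18) equals $\sum_s\|\mathsf H_s^n\chi_s\|_F^2$.

Identify the $a$th coordinate vector with the indicator of $[a+1,a+2)$ in $L^2(0,\infty)$. Let $\mathcal C$ be the Carleman operator, with kernel $1/\{\pi(x+y)\}$. Let $\Pi$ and $\Pi_s$ denote multiplication by the indicators of $[1,\infty)$ and $[1,M_s+1)$. The kernel of $\mathsf H_s-\Pi\mathcal C\Pi$ is $O((x+y)^{-2})$ on $[1,\infty)^2$, so this operator is Hilbert–Schmidt. So is $\Pi\mathcal C-\mathcal C\Pi$, since $\int_0^1\int_1^\infty(x+y)^{-2}\,dx\,dy<\infty$. Consequently, $\mathsf H_s^n\chi_s\approx\mathcal C^n\Pi_s$.

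Under the unitary map $f\mapsto e^{t/2}f(e^t)$, the operator $\mathcal C$ becomes convolution with $1/\{2\pi\cosh(t/2)\}$. Its Fourier multiplier is $\mathrm{sech}(\pi\lambda)$. Plancherel's theorem and the substitution $x=\tanh(\pi\lambda)$ give

$$\|\mathcal C^n\Pi_s\|_F^2=\frac{\log(M_s+1)}{2\pi}\int_{\mathbb R}\mathrm{sech}^{2n}(\pi\lambda)\,d\lambda=\frac{\log(M_s+1)}{2\pi^2}\int_{-1}^1(1-x^2)^{n-1}dx.$$

Adding the two values of $s$ proves (18). ∎

## References

B. D. O. Anderson, M. Deistler, and J.-M. Dufour. On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. *J. Time Ser. Anal.*, 40:102–123, 2019.

L. Barnett and A. K. Seth. Detectability of Granger causality for subsampled continuous-time neurophysiological processes. *J. Neurosci. Methods*, 275, 2017.

V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Latent variable graphical model selection via convex optimization. *Ann. Statist.*, 40, 2012.

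R. L. Frank and A. Pushnitski. The spectral density of a product of spectral projections. *J. Funct. Anal.*, 268, 2015. arXiv:1409.1206.

F. Gao, J. Hannig, and F. Torcaso. Integrated Brownian motions and exact $L_2$-small balls. *Ann. Probab.*, 31, 2003.

F. Han, H. Qiu, H. Liu, and B. Caffo. On the impact of dimension reduction on graphical structures. arXiv:1404.7547, 2014.

M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.*, 412, 2023.

H. J. Landau and H. Widom. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.*, 77, 1980.

G. Li, Y. Yan, and R. Zhang. Functional exponential-family graphical models: Estimation, structure recovery, and minimax optimality. arXiv:2612.31809, 2026.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.*, 7, 2006.

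A. Mapelli, L. Carini, F. Ieva, and S. Sommariva. A neighbour selection approach for identifying differential networks in conditional functional graphical models. arXiv:2601.02292, 2026.

A. I. Nazarov and Ya. Yu. Nikitin. Exact $L_2$-small ball behavior of integrated Gaussian processes and spectral asymptotics of boundary value problems. *Probab. Theory Related Fields*, 129, 2004.

X. Qiao, S. Guo, and G. M. James. Functional graphical models. *J. Amer. Statist. Assoc.*, 114, 2019.

K. G. Waghmare, T. Masak, and V. M. Panaretos. The functional graphical lasso. *Ann. Statist.*, 2025. arXiv:2306.02347.

H. Widom. Hankel matrices. *Trans. Amer. Math. Soc.*, 121, 1966.

J. Zapata, S.-Y. Oh, and A. Petersen. Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika*, 109, 2022.

B. Zhao, Y. S. Wang, and M. Kolar. FuDGE: A method to estimate a functional differential graph in a high-dimensional setting. *J. Mach. Learn. Res.*, 23, 2022. arXiv:2003.05402.

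B. Zhao, P. S. Zhai, Y. S. Wang, and M. Kolar. High-dimensional functional graphical model structure learning via neighborhood selection approach. *Electron. J. Stat.*, 18, 2024.

S. D. Zhao, T. T. Cai, and H. Li. Direct estimation of differential networks. *Biometrika*, 101, 2014.
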